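# Positive semidefinite weighting and the bias of Hansen-Jagannathan estimators with many assets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a better regularization can give valid inference on the pseudo-true parameter of a linear stochastic discount factor (SDF) when misspecification does not vanish and no source condition is imposed. We consider $N$ assets and $T$ periods with $N/T\to c$, strong factors, and i.i.d. Gaussian errors whose covariance eigenvalues are bounded above and below. The weighting matrix may be any symmetric function of the centered returns.

For $1<c<\infty$, we construct a randomly rotated one-factor economy in which no positive semidefinite weighting matrix has a smaller asymptotic bias than the identity. Every integrable limit law of the $\sqrt T$-scaled estimation error has a mean of at least a positive multiple of the Hansen-Jagannathan distance.

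This range of $c$ is exact, since a very small ridge removes the bias when $c\le1$ or $c=\infty$. For $1<c<\infty$, an explicit signed combination of ridge inverses removes it.

**Keywords:** Hansen-Jagannathan distance, lower bound, many assets, misspecification, regularization

**JEL Codes:** C12, C13, G12

## 1 Introduction

The Hansen and Jagannathan (1997) (HJ) distance weights pricing errors by a matrix that depends on the test assets alone. Competing models are thereby measured on one scale. Under misspecification, the weighting matrix also defines the parameter being estimated, so an error in that matrix can shift the center of the estimator.

With many assets, the sample covariance matrix of returns cannot be reliably inverted. Carrasco and Nokho (2026), henceforth CN, use ridge and Tikhonov inverses. They obtain a centered normal limit at rate $\sqrt T$ for the SDF parameter, with no restriction linking $N$ and $T$. Their proof relies on a source condition. Together with their factor structure, this condition forces the HJ distance to zero (Lemma 1). We therefore ask whether some other regularization extends their result to models that remain misspecified.

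We answer this question in the approximate factor model of Chamberlain and Rothschild (1983), with i.i.d. Gaussian errors and a well-conditioned error covariance. We allow every weighting matrix that can be computed from the centered returns.

The paper makes three contributions. The first is a lower bound for $N/T\to c\in(1,\infty)$. We construct an economy with an unpriced factor in which every positive semidefinite weighting matrix has at least the asymptotic bias of the identity matrix. The bound needs no smoothness or equivariance. It covers ridge, Tikhonov, principal components, nonlinear shrinkage and sparse precision estimators, whenever they are positive semidefinite functions of the centered returns. The second contribution shows that the range is exact: one small ridge works for $c\le 1$ and for $c=\infty$. The third shows that positivity causes the failure. For $1<c<\infty$, a signed combination of ridge inverses restores the centered normal limit when the HJ distance is bounded. Valid inference is thus possible in this range, but the criterion can no longer be a distance.

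The analysis draws on work in asset pricing and in high-dimensional statistics. Kandel and Stambaugh (1995) show that OLS and GLS cross-sectional regressions have different targets under misspecification. Kan and Robotti (2008, 2009) give the fixed-$N$ theory of the HJ estimator. Anatolyev and Mikusheva (2022) treat weak factors with many assets, and Chernov, Kelly, Malamud, and Schwab (2025) use a ridge to test portfolio efficiency. Chang, Ding, Shi, and Zhang (2026) use a vanishing ridge for minimum variance portfolios.

Closest to us are Hong, Li, and Pan (2026) and Lu (2026), who work with dimension proportional to and larger than the sample size. The former compute the bias of the Moore-Penrose plug-in for quadratic forms in a precision matrix, remark that regularized plug-ins are generally biased, and construct a consistent estimator. The latter finds the minimax rate for a regression coefficient and attains it by combining empirically calibrated resolvents. Our signed rule is an elementary version of that device, whose roots include the polynomial method of Kong and Valiant (2018). Kim, Fu, Bartlett, Lee, and Wu (2026) bound from below the bias of monotone spectral filters in regression. The eigenvector profile we use is known in averaged form (Ledoit and Péché, 2011; Noiry, 2021). To our knowledge, the lower bound over all positive semidefinite weighting rules, and the resulting characterization for HJ inference, are new.

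Section 2 gives the framework and the main result. Section 3 presents the lower bound, and Section 4 the rules that remove the bias. Section 5 concludes. Proofs are in the appendix.

## 2 Asset pricing model and weighting rules

### 2.1 Pricing errors and the source condition

Let $r_t$ be $N$ excess returns with mean $\mu_2$, and let $f_t$ be $K$ factors with $\tilde f_t=f_t-Ef_t$. Write $V_{11}=\mathrm{Var}(f_t)$, $V_{22}=\mathrm{Var}(r_t)$ and $V_{21}=V_{12}'=\mathrm{Cov}(r_t,f_t)$. For the SDF $1-\tilde f_t'\theta$, the pseudo-true parameter, the pricing errors and the HJ distance are
$$\theta_{HJ}=(V_{12}V_{22}^{-1}V_{21})^{-1}V_{12}V_{22}^{-1}\mu_2,\qquad \alpha=\mu_2-V_{21}\theta_{HJ},\qquad \delta^2=\alpha'V_{22}^{-1}\alpha .$$
With $\beta=V_{21}V_{11}^{-1}$ and $\lambda=V_{11}\theta_{HJ}$, we have
$$r_t=\alpha+\beta(\tilde f_t+\lambda)+\epsilon_t,\qquad \beta'V_{22}^{-1}\alpha=0, \tag{1}$$
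where $\epsilon_t$ is uncorrelated with $f_t$ and has covariance $\Sigma_\epsilon$.

**Lemma 1.** *Let $\Sigma=V_{22}/N$, $\|x\|_N^2=x'x/N$ and $\varrho=\lambda_{\max}(\Sigma_\epsilon)/N$. Then $\delta^2\le\varrho^3\|\Sigma^{-2}\alpha\|_N^2$.*

Assumption 1 of CN requires $\varrho\to0$. Their source condition, Assumption 3(i), keeps $\|\Sigma^{-2}\alpha\|_N$ bounded as $N$ grows. Together these imply $\delta\to0$. We drop the source condition and consider sequences of economies satisfying the following assumption, for a fixed $\kappa>1$.

**Assumption 1.** *(i) The $\epsilon_t$ are i.i.d. $\mathcal N(0,\Sigma_\epsilon)$ and independent of the factors. For large $N$, the eigenvalues of $\Sigma_\epsilon$ and $\beta'\beta/N$ lie in $[1/\kappa,\kappa]$.*

*(ii) The number $K$, the vector $\lambda$ and the law of the stationary process $(f_t)$ do not depend on $N$. The matrix $V_{11}$ is nonsingular, and $T^{-1/2}\sum_t(\tilde f_t,\ \tilde f_t\tilde f_t'-V_{11})$ has a centered normal limit.*

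No bound is placed on $\delta$.

### 2.2 Overview of the approach and main results

Let $\bar R$ be the $T\times N$ matrix of returns minus their sample means. Hats denote sample moments with divisor $T$. For a symmetric matrix $W$, define
$$\hat\theta_W=(\hat V_{12}W\hat V_{21})^{-1}\hat V_{12}W\hat\mu_2,$$
with $\hat\theta_W=\infty$ if the inverse does not exist. Our benchmark is
$$\theta^*=\hat V_{11}^{-1}\lambda^*,\qquad \lambda^*=\lambda+\frac1T\sum_t\tilde f_t .$$
Here $\lambda^*$ is the ex-post risk premium of Shanken (1992), and $\theta^*$ is the estimator one would use if the factors were traded. By Assumption 1(ii),
$$\sqrt T(\theta^*-\theta_{HJ})=V_{11}^{-1}\frac1{\sqrt T}\sum_t\big[\tilde f_t(1-\tilde f_t'\theta_{HJ})+\lambda\big]+o_p(1)\xrightarrow{d}\mathcal N(0,\Omega).$$
The summand is the leading term of the influence function in Proposition 2 of CN.

**Definition 1.** *A weighting rule is a sequence of Borel maps from $\bar R$ to symmetric $N\times N$ matrices $W$. It is positive if $W$ is always positive semidefinite. It is robust if*
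$$\sqrt T(\hat\theta_W-\theta^*)=o_p(1+\delta)$$
*along every sequence of economies satisfying Assumption 1.*

A robust rule has the limit $\mathcal N(0,\Omega)$ when $\delta$ is bounded. If $N=O(T)$, it remains consistent when $\delta^2$ is of order $N$, that is, when a typical asset has a non-negligible pricing error.

A rule does not see the factors. This is the model independence that motivates the HJ distance. Some such restriction is needed, because for $K=1$ the matrix $W=aa'$ reproduces any estimator $a'\hat\mu_2$ with $a'\hat V_{21}=1$.

**Proposition 1.** *Fix $\kappa>1$, and let $N,T\to\infty$ with $N/T\to c\in[0,\infty]$.*

1. *A robust rule exists for every $c$.*
2. *A positive robust rule exists if and only if $c\le1$ or $c=\infty$.*

The mechanism is as follows. The parameter $\theta_{HJ}$ is determined by the mean return of a factor-mimicking portfolio. That portfolio holds hedging positions in low-variance directions, which must be learned from the sample. When $c>1$, these directions lie disproportionately in the null space of $\hat V_{22}$, and no nonnegative reweighting of the other sample eigenvectors recovers all the hedges in the right proportions. We choose the pricing errors so that each such eigenvector, other than the leading one, adds to the bias.

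## 3 Lower bound for positive weighting rules

In this section, $N/T\to c\in(1,\infty)$.

### 3.1 Construction of the economy

Let $I_c=[(\sqrt c-1)^2,(\sqrt c+1)^2]$ and
$$\psi_\tau(\ell)=\frac{c\tau}{\tau(c-1+\tau)+\ell(1-\tau)},\qquad 0<\tau\le1,\quad \ell\ge0 .$$
In the economy below, $\psi_\tau(\ell)/N$ is the asymptotic mean squared cosine between a population eigenvector with eigenvalue $\tau$ and a sample eigenvector with eigenvalue $\ell$.

**Lemma 2.** *(i) For every $\tau_0\in(0,1)$, there are $\tau_1,\dots,\tau_k\in(\tau_0,1]$ and real numbers $q_1,\dots,q_k$ such that*
$$\sum_l|q_l|=1,\qquad b:=-\sum_lq_l>0,\qquad \Psi:=\sum_lq_l\psi_{\tau_l}>0\ \text{ on } I_c. \tag{2}$$

*(ii) Let $\tau\in(0,1)$ satisfy $\bar\psi:=c\tau/(\sqrt c-1+\tau)^2<1$. Then (2) can be met with $(\tau_1,\tau_2)=(1,\tau)$ and any $b\in\big(0,(1-\bar\psi)/(1+\bar\psi)\big)$.*

Fix numbers satisfying (2) and a constant $s>0$. Let $e_0,\dots,e_k$ be the first $k+1$ coordinate vectors of $\mathbb R^N$, and set
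$$V=\mathrm{diag}(N-1-s^2,\tau_1,\dots,\tau_k,1,\dots,1),$$
$$u=e_0+s\sum_{l=1}^k\sqrt{|q_l|/\tau_l}\,e_l,\qquad \alpha_0=sb\,e_0+\sum_{l=1}^k\mathrm{sign}(q_l)\sqrt{|q_l|\tau_l}\,e_l .$$
Then $u'\alpha_0=0$, $u'Vu=N-1$ and $\alpha_0'V^{-1}\alpha_0\to1$. With $w=u/\sqrt N$, draw independently over time
$$r_t\sim\mathcal N(\mu_2,V),\qquad f_t=w'(r_t-\mu_2)+\eta_t, \tag{3}$$
where $\eta_t\sim\mathcal N(0,1/N)$ is independent of $r_t$. It follows that
$$f_t\sim\mathcal N(0,1),\qquad \beta=Vw,\qquad \beta'\beta/N\to1,\qquad \Sigma_\epsilon^{-1}=V^{-1}+uu'.$$
The eigenvalues of $\Sigma_\epsilon^{-1}$ stay in a compact subset of $(0,\infty)$. They are as close to one as desired when $\tau_0$ is near one, $s$ is small and $N$ is large. Hence Assumption 1 can be met for every $\kappa>1$. By Lemma 2(ii), it can also be met with $s=1$ and any prescribed $b\in(0,1)$, provided $\kappa$ is large enough.

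Take $\mu_2=\delta\alpha_0/(\alpha_0'V^{-1}\alpha_0)^{1/2}$. Since $\beta'V^{-1}\alpha_0=w'\alpha_0=0$, we have $\theta_{HJ}=0$, and the HJ distance equals $\delta$.

Finally, replace $r_t$ by $Qr_t$, where $Q$ is an unobserved, independent, uniformly distributed orthogonal matrix. This preserves $\theta_{HJ}$, $\delta$ and Assumption 1. Let $\mathbb P_\delta$ denote the resulting law. Under it, $\sqrt T\theta^*\xrightarrow{d}\mathcal N(0,1)$.

### 3.2 Asymptotic bias of the SDF parameter estimator

**Proposition 2.** *Let $N/T\to c\in(1,\infty)$ and $\kappa>1$. Choose the economy of Section 3.1 so that Assumption 1 holds, and put $B=sb/\sqrt c>0$. Let $W$ be any positive rule.*

1. *Under $\mathbb P_\delta$, the identity matrix gives $\sqrt T(\hat\theta_I-\theta^*)=B\delta+o_p(1+\delta)$.*
2. *Fix $\delta>0$. If, under $\mathbb P_\delta$, $\sqrt T(\hat\theta_W-\theta_{HJ})$ converges in distribution along a subsequence to an integrable variable $\mathcal L$, then $E\mathcal L\ge B\delta$.*
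3. *Suppose that $\sqrt T(\hat\theta_W-\theta_{HJ})\xrightarrow{d}\mathcal N(0,\Omega)$ along every correctly specified sequence satisfying Assumption 1. Then, under $\mathbb P_\delta$ and for any sequence $\delta\ge0$,*
$$\sqrt T(\hat\theta_W-\theta^*)\ge B\delta-o_p(1+\delta). \tag{4}$$
4. *The estimator $\hat\theta_W$ is inconsistent along some sequence satisfying Assumption 1 with $\delta^2\le N$.*

The economy is chosen before the rule, and the rule may be tailored to every feature of it except $Q$. Parts 1 and 2 show that the bound is attained, and that it is attained by ignoring the covariance matrix.

The size of $B$ has a simple interpretation. In any one-factor economy, let $s_N/\sqrt N$ be the standard deviation of the return difference between the OLS portfolio $\beta/\beta'\beta$ and the GLS portfolio $V_{22}^{-1}\beta/\beta'V_{22}^{-1}\beta$. By (1) and Cauchy-Schwarz, the OLS bias $\beta'\alpha/\beta'\beta$ is at most $\delta s_N/\sqrt N$ in absolute value. In (3), these two portfolios multiplied by $\sqrt N$ are $e_0+O(1/N)$ and $u+O(1/N)$, so $s_N\to s$. Every positive rule therefore retains at least the fraction $b$ of the largest possible OLS bias. This fraction can be taken arbitrarily close to one when $\kappa$ is large. It may be small when $\kappa$ is near one.

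### 3.3 Choice of the regularization parameter

Cross-validation uses the factors and the mean returns, so it does not define a weighting rule. Selection from a finite grid is nevertheless covered.

**Corollary 1.** *In the setting of Proposition 2, inequality (4) holds for the Moore-Penrose inverse, and for the ridge and Tikhonov inverses with any $\gamma>0$ computed from $\bar R$. It also holds for any estimator selected, using all the data, from a fixed finite number of these rules. For each such estimator $\hat\theta$, and for fixed $\delta$ and $z$,*
$$\liminf\ \mathbb P_\delta(\sqrt T\hat\theta>z)\ge\Phi(B\delta-z),$$
*where $\Phi$ is the standard normal distribution function.*

This includes the procedure in Section 3.4 of CN with a fixed finite grid. A $t$-test based on a consistent estimator of $\Omega$ then finds the unpriced factor to be priced, with a limiting probability that tends to one as $\delta$ grows.

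The application in CN has $N/T=647/407\approx1.59$, which lies in the affected range. Our bound is a worst case and does not show that their empirical conclusions are wrong.

## 4 Weighting rules that remove the bias

### 4.1 Asymptotic distribution of the SDF parameter estimator

Write $W_h=(\hat V_{22}+hI_N)^{-1}$. Let $L=\lceil\sqrt{\log T}\rceil$ and, for $l=1,\dots,L$,
$$h_l=1+\frac lL,\qquad \hat m_l=\frac1T\mathrm{tr}\Big(\frac{\bar R\bar R'}{T}+h_lI_T\Big)^{-1},\qquad \pi_l=\prod_{j\ne l}\frac{\hat m_l}{\hat m_l-\hat m_j}.$$
The weights $\pi_l$ alternate in sign. By partial fractions,
$$\sum_{l}\frac{\pi_l}{1+\hat m_lx}=\prod_l\frac1{1+\hat m_lx}, \tag{5}$$
and setting $x=0$ shows that they sum to one.

**Proposition 3.** *Let $N,T\to\infty$ with $N/T\to c$. The following hold for every $\kappa>1$.*

1. *If $c\le1$ or $c=\infty$, the rule $W_{1/T}$ is robust.*
2. *If $1<c<\infty$, the rule $W^\dagger=\sum_l\pi_lW_{h_l}$ is robust.*

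In the normalization of CN, the first rule is ridge with $\gamma=1/(NT)$, far below their range $\gamma T\to\infty$. For the second rule, ridge $l$ leaves a fraction of about $1/(1+\hat m_lx)$ of the hedge unlearned in a direction of variance $x$. Equation (5) turns the weighted sum of these fractions into a product, which tends to zero.

Negative eigenvalues do occur: under $\mathbb P_\delta$ with fixed $\delta>0$, the matrix $W^\dagger$ has one with probability tending to one. To see this, replace $W^\dagger$ by $I_N$ whenever it is not positive semidefinite. The resulting rule satisfies the hypothesis of Proposition 2.3, by Proposition 3 and equation (6) below. On the event where no replacement is made, (4) contradicts the robustness of $W^\dagger$.

### 4.2 Comparison of models

Let $f_t$ collect the factors of all competing models, and let $\mathcal A,\mathcal B\subset\{1,\dots,K\}$ index two of them. For each model, let $\hat\delta^2=\hat\alpha'W\hat\alpha$, where $\hat\alpha$ is its sample pricing error at its own estimate $\hat\theta_W$. Define
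$$\mathcal D(x,C)=x_{\mathcal B}'C_{\mathcal{BB}}^{-1}x_{\mathcal B}-x_{\mathcal A}'C_{\mathcal{AA}}^{-1}x_{\mathcal A}.$$

**Proposition 4.** *Suppose the model with all $K$ factors satisfies Assumption 1 and has $\delta=O(1)$. Let $c\in(0,\infty]$, and take $W$ from Proposition 3. Then*
$$\sqrt T\big[(\hat\delta_{\mathcal A}^2-\hat\delta_{\mathcal B}^2)-(\delta_{\mathcal A}^2-\delta_{\mathcal B}^2)\big]=\sqrt T\big[\mathcal D(\lambda^*,\hat V_{11})-\mathcal D(\lambda,V_{11})\big]+o_p(1).$$
*The limit is centered normal, and possibly degenerate.*

This limit and $\Omega$ depend only on $\lambda$ and the $K$-dimensional factor process. The standard errors therefore involve no high-dimensional nuisance parameter.

## 5 Conclusion

In the Gaussian approximate factor model, valid inference under non-vanishing misspecification can be based on a positive semidefinite function of the centered returns exactly when the limit of $N/T$ lies outside $(1,\infty)$. Inside that interval, there is an economy in which no such weighting has less bias than the identity, while a signed combination of ridge inverses removes the bias.

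The lower bound carries over to any larger model that contains our example. It does not cover matrices that use the factors or the mean returns, beyond the selection in Corollary 1. The positive results are proved for strong factors and i.i.d. Gaussian errors with a well-conditioned covariance. We have not studied the finite-sample behavior of $W^\dagger$, whose weights can be large.

## 6 Appendix: Proofs

Norms are Euclidean or operator norms. The letters $C,c_0,c_1$ denote positive constants that do not depend on $T$. We use three standard facts, in which $Z$ is a $p\times n$ matrix of independent standard normals.

- **(F1)** If $p\ge n$, all singular values of $Z$ lie in $[\sqrt p-\sqrt n-t,\sqrt p+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $n\to\infty$ and $p/n\to1$, the expected spectral distribution of $ZZ'/n$ converges weakly to a law with no atom at zero (the Marchenko-Pastur theorem; Bai and Silverstein, 2010).
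- **(F3)** A function of $Z$ that is $C$-Lipschitz for the Frobenius norm has variance at most $C^2$ (the Gaussian Poincaré inequality).

### 6.1 Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\nu=\Sigma^{-1}\alpha$. By (1), $\beta'\nu=0$, so $\alpha=\Sigma\nu=\Sigma_\epsilon\nu/N$ and $\|\alpha\|_N\le\varrho\|\nu\|_N$. Hence
$$\|\nu\|_N^2=\alpha'\Sigma^{-2}\alpha/N\le\varrho\|\nu\|_N\|\Sigma^{-2}\alpha\|_N .$$
It follows that $\delta^2=\alpha'\nu/N\le\varrho\|\nu\|_N^2\le\varrho^3\|\Sigma^{-2}\alpha\|_N^2$. ∎

The same identity gives $\Sigma_\epsilon^{-1}\alpha=V_{22}^{-1}\alpha$. Thus $\beta'\Sigma_\epsilon^{-1}\alpha=0$ and, under Assumption 1, $\|\alpha\|^2\le\kappa\delta^2$.

**Proof of Lemma 2.** (i) Suppose the claim fails. Note that $\psi_1\equiv1$. By adding small multiples of $\psi_1$, we see that $\sum q_l\psi_{\tau_l}\ge0$ on $I_c$ implies $\sum q_l\ge0$, for every finite family in $(\tau_0,1]$.

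The map $\sum q_l\psi_{\tau_l}\mapsto\sum q_l$ is then a well-defined positive linear functional on a subspace of $C(I_c)$, and it sends $1$ to $1$. By the Hahn-Banach and Riesz theorems, there is a probability measure $\nu$ on $I_c$ with $\int\psi_\tau\,d\nu=1$ for all $\tau\in(\tau_0,1]$.

Because $c>1$, the interval $I_c$ excludes zero, and the denominator of $\psi_\tau(\ell)$ is positive on $[0,1]\times I_c$. So $\tau\mapsto\int\psi_\tau\,d\nu$ is real analytic on $(0,1)$, and therefore equal to one there. But it tends to zero as $\tau\downarrow0$, a contradiction.

(ii) The function $\psi_\tau$ is decreasing, and its value at $(\sqrt c-1)^2$ is $\bar\psi$. Take $q_1=(1-b)/2$ and $q_2=-(1+b)/2$. ∎

### 6.2 An expansion for deterministic weights

Suppose Assumption 1 holds. Write $\hat\beta=\hat V_{21}\hat V_{11}^{-1}=\beta+U$, and let $\bar\epsilon$ be the sample mean of the errors. Then
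$$\hat\mu_2=\hat\beta\lambda^*+\alpha+e,\qquad e=\bar\epsilon-U\lambda^*.$$
Given the factors, $e$ and the columns of $U$ are centered Gaussian vectors with covariances $O_p(1/T)\Sigma_\epsilon$.

Let $M$ be deterministic and symmetric, with eigenvalues in $[1/\kappa,\kappa]$. Then $\hat\beta'M\hat\beta=\beta'M\beta+o_p(N)$, and
$$\beta'Me=O_p(\sqrt{N/T}),\qquad U'Me=O_p(N/T),\qquad U'M\alpha=O_p(\delta/\sqrt T).$$
Therefore $\lambda_M=(\hat\beta'M\hat\beta)^{-1}\hat\beta'M\hat\mu_2=\hat V_{11}\hat\theta_M$ satisfies
$$\lambda_M-\lambda^*=(\hat\beta'M\hat\beta)^{-1}\beta'M\alpha+o_p\big((1+\delta)/\sqrt T\big). \tag{6}$$
The first term on the right vanishes for $M=\Sigma_\epsilon^{-1}$, and it is $O_p(\delta/\sqrt N)$ for $M=I$.

### 6.3 Proof of Proposition 2 and Corollary 1

In this subsection, sample moments refer to the unrotated data (3), so the rule is evaluated at $\bar RQ'$. Put $n=T-1$ and $\mathcal J=\{2,\dots,n\}$. Write $\hat V_{22}=O\Lambda O'$, where $O=(v_1,\dots,v_N)$ and the eigenvalues are
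$$\ell_1>\dots>\ell_n>\ell_{n+1}=\dots=\ell_N=0 .$$
The signs of the $v_j$ and the basis of the null space are chosen uniformly at random.

Let $\Delta=I-V^{-1}$. The likelihood ratio of $\hat V_{22}$ with respect to identity covariance is proportional to $\exp\{T\,\mathrm{tr}(\Delta\hat V_{22})/2\}$. Under identity covariance, $O$ is uniform and independent of $\Lambda$. So, given $\Lambda$, the density of $O$ with respect to the uniform law is proportional to
$$\exp\Big\{\frac T2\sum_j\ell_jv_j'\Delta v_j\Big\}. \tag{7}$$

Let $\mathsf E=(e_0,\dots,e_k)$. Then $\Delta=\mathsf E\Delta_0\mathsf E'$, where $\Delta_0$ is a bounded diagonal matrix. Its first diagonal entry is at most one, and the others are $1-1/\tau_l\le0$. Put $y_j=\sqrt N\,\mathsf E'v_j$ and $\mathcal F=\sigma(\Lambda,v_1)$.

The proof uses two lemmas.

**Lemma 3.** *There are events $\mathcal G_T\in\mathcal F$, with probability tending to one, on which the following hold. Each $o(1)$ has a deterministic bound that is uniform in $i$ and $j$.*

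*(i) $\ell_1/N=1+o(1)$, $(v_1'e_0)^2=1+o(1)$, and $\mathrm{dist}(\ell_j,I_c)=o(1)$ for $j\in\mathcal J$.*

*(ii) For distinct $i,j\ge2$, the moments of order at most four of $(y_i,y_j)$ given $\mathcal F$ are within $o(1)$ of those of two independent centered normal vectors. Their covariances are $\mathrm{diag}(0,\psi_{\tau_1}(\ell),\dots,\psi_{\tau_k}(\ell))$, at $\ell=\ell_i$ and $\ell=\ell_j$ respectively.*

**Proof of Lemma 3.** (i) Represent $\hat V_{22}$ as $V^{1/2}ZZ'V^{1/2}/T$, with $Z$ of size $N\times n$. Its nonzero eigenvalues are those of $Z'VZ/T$. This matrix is a rank-one term, coming from the first row of $Z$, plus a remainder. The remainder lies between $T^{-1}$ times the Gram matrices of the last $N-k-1$ rows and of the last $N-1$ rows. By (F1), its spectrum is within $o_p(1)$ of $I_c$. Interlacing gives the claim for $j\in\mathcal J$.

Also, $\ell_1=e_0'\hat V_{22}e_0+O_p(1)=N(1+o_p(1))$, and $e_0'\hat V_{22}e_0\le\ell_1(v_1'e_0)^2+\ell_2$. This proves (i).

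(ii) Let $\Pi_*$ project onto the null space of $\hat V_{22}$, and let $G_*=\mathsf E'\Pi_*\mathsf E$. This null space is spanned by $V^{-1/2}Y$, where $Y$ is a uniform orthonormal $N\times(N-n)$ frame. Let $G_1=\mathsf E'YY'\mathsf E$, which converges in probability to $(1-1/c)I$. Using $Y'V^{-1}Y=I-Y'\mathsf E\Delta_0\mathsf E'Y$, we obtain
$$G_*=(\mathsf E'V\mathsf E)^{-1/2}(G_1^{-1}-\Delta_0)^{-1}(\mathsf E'V\mathsf E)^{-1/2}\xrightarrow{P}G_\infty,$$
where
$$G_\infty=\mathrm{diag}\Big(0,\frac{c-1}{c-1+\tau_1},\dots,\frac{c-1}{c-1+\tau_k}\Big).$$
Since $G_*$ is bounded, we may choose $\mathcal G_T$ so that $E[\|G_*-G_\infty\|\mid\mathcal F]=o(1)$ on it.

Fix $i,j$, and condition on $\Lambda$ and on all columns with index outside $\{i,j\}\cup\{n+1,\dots,N\}$. Let $\Pi$ project onto the span of the remaining columns. Let $p$ be its rank, so that $p/T\to c-1$, and put $G=\mathsf E'\Pi\mathsf E$.

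For a uniform orthonormal pair in this span, $(y_i,y_j)$ has the law of $\sqrt{N/p}\,G^{1/2}(\zeta_i,\zeta_j)$. Here $\zeta_i,\zeta_j$ are $\sqrt p$ times the first $k+1$ coordinates of a uniform orthonormal pair in $\mathbb R^p$. They converge in law to independent standard normal vectors. Moreover, $E\exp(t\|\zeta_i\|^2)$ is at most its Gaussian value for $0<t<1/2$, by Jensen's inequality applied to the radial part of a Gaussian vector.

By (7), the actual conditional law reweights this law by
$$\exp\Big\{\frac{T}{2p}\sum_{m\in\{i,j\}}\ell_m\,\zeta_m'G^{1/2}\Delta_0G^{1/2}\zeta_m\Big\}.$$
On $\mathcal G_T$ we have $G^{1/2}\Delta_0G^{1/2}\preceq G_{00}I$, with $G_{00}\le1-(v_1'e_0)^2=o(1)$. Hence the weight times any fixed polynomial is uniformly integrable.

The parameters $(G,\ell_i,\ell_j)$ range over a compact set. Along any convergent sequence of them, the reweighted moments converge to those of the reweighted Gaussian law. The conditional moments are therefore uniformly bounded. When $G\to G_\infty$, the two limiting vectors are independent and have diagonal covariances. Coordinate $0$ has variance zero, and coordinate $l$ has variance
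$$\frac{c}{c-1+\tau_l-\ell(1-1/\tau_l)}=\psi_{\tau_l}(\ell).$$
Finally, $\|G-G_*\|\le(\|y_i\|^2+\|y_j\|^2)/N$. So $E[\|G-G_\infty\|\mid\mathcal F]=o(1)$ on $\mathcal G_T$, uniformly in $i,j$. Taking expectations given $\mathcal F$ proves (ii). ∎

We next express the estimator in the sample eigenbasis. Let $U_R$ have columns $\bar Rv_j/\sqrt{T\ell_j}$, $j\le n$, and define
$$\tilde W=(QO)'\,W(\bar RQ')\,QO,\qquad g=O'\hat V_{21},\qquad \xi=\sqrt N\,U_R'(\eta_1,\dots,\eta_T)'.$$
The matrix $\tilde W$ is a function of $(U_R,\Lambda,QO)$. The matrix $QO$ is uniform and independent of $O$ and of the unrotated data. The frame $U_R$ is independent of $(O,\Lambda)$, because the law of $\bar R$ is invariant under rotations of $\mathbb R^T$ that fix the constant vector. Consequently, **given $\Lambda$, the objects $\tilde W$, $O$ and $\xi$ are independent**, and $\xi\sim\mathcal N(0,I_n)$.

By (3), $g_j=0$ for $j>n$, and
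$$g_j=\frac{\ell_j\,v_j'u}{\sqrt N}+\sqrt{\frac{\ell_j}{NT}}\,\xi_j,\qquad j\le n. \tag{8}$$
With $D=g'\tilde Wg$, the estimator is
$$\hat\theta_W=a'\hat\mu_2,\qquad a=O\tilde Wg/D.$$
We set $\|a\|=\infty$ when $D=0$. The portfolio $a$ is independent of $\hat\mu_2\sim\mathcal N(\mu_2,V/T)$, and its law does not depend on $\mu_2$.

**Lemma 4.** *Let $W$ be positive, and put $A_T=\sqrt N\,\alpha_0'a$.*

*(i) If $\|a\|=o_p(1)$, then $A_T\ge sb-o_p(1)$.*

*(ii) If, along a subsequence, $\|a\|=O_p(1)$ and $A_T\xrightarrow{d}A$ with $A$ integrable, then $EA\ge sb$.*

**Proof of Lemma 4.** We work on $\mathcal G_T$. A subscript $*$ denotes conditioning on $(\Lambda,v_1,\tilde W)$. By the conditional independence above, Lemma 3(ii) holds under $E_*$. The conditional law is also invariant under the sign change $(v_j,\xi_j)\mapsto(-v_j,-\xi_j)$ for each $j\ge2$, where $\xi_j$ is omitted for $j>n$.

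By (8), $E_*g_1^2\asymp N$ and $E_*g_1^4\le CN^2$. For $j\in\mathcal J$, $E_*g_j^2\asymp N^{-2}$ and $E_*g_j^4\le CN^{-4}$. Let $\tilde W_j$ denote column $j$, and define
$$m=N\tilde W_{11},\qquad P=\frac1N\sum_{j\in\mathcal J}\tilde W_{jj},\qquad F^2=N\|\tilde W_1\|^2+\frac1{N^2}\sum_{j\in\mathcal J}\|\tilde W_j\|^2 .$$
By Cauchy-Schwarz, $P\le\sqrt NF$.

*Step 1: the size of $\tilde W$.* Sign symmetry removes the cross terms, which gives
$$E_*D\le C(m+F/\sqrt N),\qquad E_*\|\tilde Wg\|^2\ge c_1F^2 .$$
For fixed vectors $x_j$ and independent uniform signs, $E\|\sum\pm x_j\|^4\le3(\sum\|x_j\|^2)^2$. Hence $E_*\|\tilde Wg\|^4\le CF^4$.

On $\{F=0\}$ we have $D=0$, so this event has vanishing probability under either hypothesis. On $\{F>0\}$, the Paley-Zygmund and Markov inequalities give, after decreasing $c_1$,
$$\mathbb P_*\Big(\|a\|\ge\frac{c_1F}{m+F/\sqrt N}\Big)\ge c_1 .$$
It follows that $m>0$ with probability tending to one. It also follows that $F/m$ is $o_p(1)$ in case (i) and $O_p(1)$ in case (ii). Rescaling $\tilde W$ leaves $a$ unchanged, so we now take $m=1$.

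*Step 2: the leading eigenvector.* Let $D_{\mathcal J}=\sum_{i,j\in\mathcal J}\tilde W_{ij}g_ig_j\ge0$. Then $E_*D_{\mathcal J}\le CF/\sqrt N$, so $D_{\mathcal J}=o_p(1)$. Since $\tilde W$ is positive semidefinite,
$$\Big|\sum_{j\in\mathcal J}\tilde W_{1j}g_j\Big|\le(D_{\mathcal J}/N)^{1/2}.$$
Let $\sigma$ be the sign of $v_1'e_0$. By Lemma 3(i) and (8), $g_1/\sqrt N=\sigma+o_p(1)$ and $\alpha_0'v_1=\sigma sb+o(1)$. Therefore $D=1+o_p(1)$ and $\sqrt N(\alpha_0'v_1)(\tilde Wg)_1=sb+o_p(1)$. With $x_i=\sqrt N\alpha_0'v_i$, this gives
$$DA_T=sb+Y_T+o_p(1),\qquad Y_T=\sum_{i\ge2}\sum_{j\le n}\tilde W_{ij}x_ig_j . \tag{9}$$

*Step 3: the other eigenvectors.* By sign symmetry, the terms of $Y_T$ with $i\ne j$ have conditional mean zero, and terms with different unordered pairs $\{i,j\}$ are orthogonal. Their sum has conditional second moment at most
$$2\sum_{i\ne j}\tilde W_{ij}^2E_*(x_i^2g_j^2)\le CF^2 .$$

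The diagonal part is $\sum_{j\in\mathcal J}p_j\,x_j(Ng_j)$, where $p_j=\tilde W_{jj}/N$. We have $p_j\ge0$ by positivity. Also $\sum p_j=P$ and $\sum p_j^2\le F^2$. For $l\ge1$, the product of the $l$th coordinates of $\alpha_0$ and $u$ is $sq_l$. So Lemma 3, (8) and (2) give, uniformly in $j\in\mathcal J$ and for large $T$,
$$E_*[x_j\,Ng_j]=s\,\ell_j\Psi(\ell_j)+o(1)\in[c_0,C].$$
By Lemma 3(ii), the variables $x_jNg_j$ have bounded conditional variances and uniformly $o(1)$ conditional covariances. We conclude that
$$c_0P\le E_*Y_T\le CP,\qquad \mathrm{Var}_*(Y_T)\le CF^2+o(1)P^2 . \tag{10}$$

*Step 4: conclusion.* In case (i), Chebyshev's inequality gives, for each $t>0$,
$$\mathbb P_*(Y_T<-t)\le\frac{CF^2+o(1)P^2}{(t+c_0P)^2}=o_p(1).$$
Together with (9), this proves (i).

In case (ii), (9) gives $Y_T\xrightarrow{d}A-sb$. By (10), for each $M$ there is $M'$ such that $\mathbb P_*(Y_T\ge c_0P/2)\ge1/2$ on $\{F\le M,\ P\ge M'\}$, for large $T$. Since $Y_T$ and $F$ are tight, so is $P$. Along a further subsequence, $(Y_T,F+P)\xrightarrow{d}(A-sb,\Xi)$ for some finite $\Xi$.

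Let $\phi\ge0$ be continuous with compact support. By (10), the variable $Y_T\phi(F+P)$, set to zero off $\mathcal G_T\cap\{m>0\}$, has nonnegative mean and bounded second moment. Hence $E[(A-sb)\phi(\Xi)]\ge0$. Letting $\phi\uparrow1$ and using dominated convergence proves (ii). ∎

**Proof of Proposition 2.**

*Part 1.* We have $\beta'\alpha_0=u'V\alpha_0/\sqrt N=\sqrt N(sb+o(1))$. Apply (6) with $M=I$.

*Part 2.* Write $\sqrt T\hat\theta_W=X_T+\sigma_TZ_0$, where
$$X_T=\sqrt T\,a'\mu_2=\delta(c^{-1/2}+o(1))A_T,\qquad \sigma_T^2=a'Va\ge\big(\min_l\tau_l\big)\|a\|^2,$$
and $Z_0$ is standard normal and independent of $a$. The two variables $X_T\pm\sigma_TZ_0$ have the same law. Hence $X_T$ and $\sigma_T$ are tight along the subsequence, and $\|a\|=O_p(1)$.

Along a further subsequence, $X_T\pm\sigma_TZ_0$ converge jointly to two variables with the law of $\mathcal L$. Their average, which is the limit of $X_T$, is integrable with mean $E\mathcal L$. Lemma 4(ii) gives $E\mathcal L\ge\delta sb/\sqrt c$.

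*Part 3.* We first show that
$$\|a\|=o_p(1)\quad\text{implies (4)}. \tag{11}$$
Coordinate $0$ of $\hat V_{21}$ is $\sqrt N(1+o_p(1))$, and the vector of its other coordinates has norm $O_p(1)$. So $a'\hat V_{21}=1$ and $\|a\|=o_p(1)$ yield $\sqrt Na'e_0\to1$ in probability. It follows that $(a-w)'V(a-w)=o_p(1)$. By independence and (3),
$$\sqrt T\,a'(\hat\mu_2-\mu_2)=\sqrt T\,w'(\hat\mu_2-\mu_2)+o_p(1)=\sqrt T\theta^*+o_p(1).$$
Adding $X_T$ and using Lemma 4(i) proves (11).

A limit that holds along every sequence of rotations holds uniformly over rotations, and hence also under the random rotation. Apply the hypothesis to (3) with $\mu_2=0$. Then $\sigma_TZ_0\xrightarrow{d}\mathcal N(0,1)$, so $\sigma_T^2\to1$ in probability, by the continuity theorem for Laplace transforms.

Apply it again with $\mu_2=\beta$, for which $\alpha=0$ and $\theta_{HJ}=1$. This gives $a'\beta\to1$ in probability. Thus
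$$(a-w)'V(a-w)=\sigma_T^2-2a'\beta+1-1/N=o_p(1).$$
Since $\|w\|\to0$, we get $\|a\|=o_p(1)$, and (11) applies.

*Part 4.* Suppose that $\hat\theta_W$ is consistent along every such sequence. Taking $\mu_2=0$ shows that $a'(\hat\mu_2-\mu_2)=o_p(1)$, and this holds whatever the value of $\mu_2$.

Next take $\mu_2=(N\min_l\tau_l)^{1/2}\phi$, where $\phi$ is independent and uniform on the unit sphere of $u^\perp$. Then $\theta_{HJ}=0$ and $\delta^2\le N$, so $\sqrt Na'\phi=o_p(1)$. Writing $a=tu+a_\perp$ with $a_\perp\perp u$, this forces $\|a_\perp\|=o_p(1)$. The identity $a'\hat V_{21}=1$ then gives $t=o_p(1)$, so $\|a\|=o_p(1)$.

By (11) with $\delta=\sqrt N$, we obtain $\hat\theta_W\ge sb-o_p(1)$ while $\theta_{HJ}=0$. This contradicts consistency. ∎

**Proof of Corollary 1.** For each of these rules, $\tilde W$ is diagonal with entries $\varphi(\ell_j)$, where $\ell\varphi(\ell)$ is positive and nondecreasing for $\ell>0$. Hence
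$$\|\tilde Wg\|^2\le\varphi(\ell_1)^2\Big[g_1^2+(\ell_1/\ell_n)^2\sum_{j\in\mathcal J}g_j^2\Big]=\varphi(\ell_1)^2O_p(N),\qquad D\ge\varphi(\ell_1)g_1^2 .$$
So $\|a\|=O_p(N^{-1/2})$, and (11) gives (4). The inequality passes to the minimum of finitely many estimators, and therefore to any selection among them. The last claim follows from $\sqrt T\theta^*\xrightarrow{d}\mathcal N(0,1)$. ∎

### 6.4 Proof of Proposition 3

**Decomposition.** Now let $n=T-K-1$. By Gaussian regression theory, $\hat V_{22}=\hat\beta\hat V_{11}\hat\beta'+S$. Here $TS$ is Wishart with $n$ degrees of freedom and covariance $\Sigma_\epsilon$, and it is independent of $\hat\beta$, $\hat\mu_2$ and the factors. Expectations below are conditional on the latter three.

Let $\lambda_G=\lambda_M$ with $M=\Sigma_\epsilon^{-1}$, and let $\rho=\hat\mu_2-\hat\beta\lambda_G$. By (6), $\lambda_G-\lambda^*=o_p((1+\delta)/\sqrt T)$. By the least squares property,
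$$\|\rho\|\le\kappa\|\alpha+e\|=O_p(\delta+\sqrt{N/T}).$$

Write $\hat\beta=Q_1H$ with $H=(\hat\beta'\hat\beta)^{1/2}$, and complete $Q_1$ to an orthogonal matrix $(Q_1,Q_2)$. Denote the blocks of $\Sigma_\epsilon$, $S$ and $\rho$ in this basis by $\Sigma_{ij}$, $S_{ij}$ and $\rho_i$. The normal equations $\hat\beta'\Sigma_\epsilon^{-1}\rho=0$ read $\rho_1=\Gamma'\rho_2$, where $\Gamma=\Sigma_{22}^{-1}\Sigma_{21}$ and $\|\Gamma\|\le\kappa^2$.

We may write $S_{22}=XX'$ and $S_{12}=X_1X'$, with $X_1=\Gamma'X+T^{-1/2}\omega^{1/2}Z$. The $n$ columns of $X$ are i.i.d. $\mathcal N(0,\Sigma_{22}/T)$, the matrix $Z$ is standard normal and independent of $X$, and $\omega\preceq\kappa I_K$.

Let $G_h=(S+hI)^{-1}$ and $R_h=(S_{22}+hI)^{-1}$. The Woodbury identity gives
$$\hat V_{12}W_h=J_h(\hat\beta'G_h\hat\beta)^{-1}\hat\beta'G_h,\qquad J_h=I-(\hat V_{11}^{-1}+\hat\beta'G_h\hat\beta)^{-1}\hat V_{11}^{-1}.$$
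Since $Q_1'G_hQ_1\succeq(S_{11}+hI)^{-1}$, we have $\sup_{0<h\le2}\|J_h-I\|=O_p(1/N)$. By block inversion, $(\hat\beta'G_h\hat\beta)^{-1}\hat\beta'G_h\rho=H^{-1}d_h$, where
$$d_h=\rho_1-S_{12}R_h\rho_2=h\Gamma'R_h\rho_2-T^{-1/2}\omega^{1/2}ZX'R_h\rho_2 . \tag{12}$$
Given $X$, the last term has second moment at most $K\kappa\,\rho_2'R_h\rho_2/T$.

For $W=\sum_l\pi_lW_{h_l}$, we obtain $\hat V_{12}W\hat V_{21}=\sum_l\pi_lJ_{h_l}\hat V_{11}$ and
$$\hat V_{11}\hat\theta_W-\lambda_G=\Big(\sum_l\pi_lJ_{h_l}\Big)^{-1}\sum_l\pi_lJ_{h_l}H^{-1}d_{h_l}. \tag{13}$$
For a single ridge, the right side is $H^{-1}d_h$. Note that $\|H^{-1}\|=O_p(N^{-1/2})$.

**Part 1.** Let $h=1/T$. It suffices to show that $H^{-1}d_h=o_p((1+\delta)/\sqrt T)$.

*Case $c<1$.* By (F1), $\|R_h\|=O_p(1)$. Then (12) gives $d_h=O_p((1+\delta)/\sqrt T)$, which suffices because $N\to\infty$.

*Case $c=1$.* Write $S_{22}=\Sigma_{22}^{1/2}S_0\Sigma_{22}^{1/2}$. Since $I\succeq\Sigma_{22}/\kappa$,
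$$hR_h\preceq\Sigma_{22}^{-1/2}\,h(S_0+hI/\kappa)^{-1}\,\Sigma_{22}^{-1/2}.$$
By rotation invariance, the expectation of the middle factor is a multiple of $I$. By (F2) and $h\to0$, this multiple tends to zero. Hence $h\rho_2'R_h\rho_2=o_p((1+\delta)^2)$. Because $hR_h\preceq I$ and $h=1/T$, both terms on the right of (12) are $o_p(1+\delta)$. This suffices because $N\sim T$.

*Case $c=\infty$.* By (6),
$$H^{-1}\rho_1=\lambda_I-\lambda_G=O_p(\delta/\sqrt N)+o_p((1+\delta)/\sqrt T),$$
which is of the required order. Also, $S_{12}R_h\rho_2=X_1(X'X+hI)^{-1}X'\rho_2$. Here $\|X_1\|=O_p(1)$ and $\|X'\rho_2\|=O_p(\|\rho\|)$, while (F1) gives $\|(X'X)^{-1}\|=O_p(T/N)$. Thus $S_{12}R_h\rho_2=o_p(1+\delta)$, which suffices.

**Part 2.** By (F1), with probability tending to one, all but $K$ eigenvalues of $\bar R\bar R'/T$ are bounded by a constant. On this event, $c_1\le\hat m_l\le1$ and $|\hat m_l-\hat m_j|\ge c_1/L$ for $l\ne j$. Hence
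$$\sum_l|\pi_l|\le(CL)^L=T^{o(1)}. \tag{14}$$

We next derive the usual deterministic equivalent of $R_h$ (see Knowles and Yin, 2017), in the form we need. For $h\in[1,2]$, let
$$m_h=\frac1T\mathrm{tr}(X'X+hI)^{-1}=\frac{n-\mathrm{tr}(S_{22}R_h)}{Th}.$$
Similarly, $\hat m_l=[T-\mathrm{tr}(\hat V_{22}W_{h_l})]/(Th_l)$. Since $S_{22}=Q_2'\hat V_{22}Q_2$, interlacing gives $|\hat m_l-m_{h_l}|\le(2K+1)/T$.

The maps $X\mapsto R_h$ and $X\mapsto(X'X+hI)^{-1}$ are 1-Lipschitz in operator norm. By (F3), $m_h$ and $x'R_hy$ therefore have variance at most $\kappa/T$, for fixed unit vectors $x,y$. Gaussian integration by parts in each column of $X$ gives
$$I-E[hR_h]=E[R_hS_{22}]=E[m_h\,hR_h]\,\Sigma_{22}-T^{-1}E[R_hS_{22}R_h]\,\Sigma_{22}.$$
Hence $E[hR_h]=(I+E[m_h]\Sigma_{22})^{-1}+O(T^{-1/2})$ in operator norm.

Combining these bounds with (12), we obtain
$$E\big\|d_{h_l}-\Gamma'(I+\hat m_l\Sigma_{22})^{-1}\rho_2\big\|\le C\|\rho\|/\sqrt T$$
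for every $l$. In particular, $\max_l\|d_{h_l}\|=O_p(1+\delta)$. By (5) and (14),
$$\sum_l\pi_ld_{h_l}=\Gamma'\prod_l(I+\hat m_l\Sigma_{22})^{-1}\rho_2+O_p\big(T^{-1/2+o(1)}(1+\delta)\big).$$
On the event above, the first term has norm at most $\kappa^2(1+c_1/\kappa)^{-L}\|\rho\|=o_p(1+\delta)$. Finally, $\sum_l|\pi_l|\,\|J_{h_l}-I\|=O_p(T^{-1+o(1)})$. Substituting in (13) gives $\hat V_{11}\hat\theta_W-\lambda_G=o_p((1+\delta)/\sqrt T)$. ∎

### 6.5 Proof of Propositions 1 and 4

**Proof of Proposition 1.** The existence statements follow from Proposition 3. Suppose $1<c<\infty$ and some positive rule is robust. Under $\mathbb P_\delta$ with $\delta=1$, we would then have $\sqrt T\hat\theta_W\xrightarrow{d}\mathcal N(0,1)$. This contradicts Proposition 2.2. ∎

**Proof of Proposition 4.** Put $\hat C=\hat V_{12}W\hat V_{21}$ and $\hat x=\hat V_{12}W\hat\mu_2$. The term $\hat\mu_2'W\hat\mu_2$ is common to both models, so $\hat\delta_{\mathcal A}^2-\hat\delta_{\mathcal B}^2=\mathcal D(\hat x,\hat C)$.

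Since $c>0$, Section 6.4 gives $\hat C=\hat V_{11}+o_p(T^{-1/2})$. By robustness, $\hat x=\hat C\hat\theta_W=\lambda^*+o_p(T^{-1/2})$. In the population,
$$C_0:=V_{12}V_{22}^{-1}V_{21}=V_{11}-(V_{11}^{-1}+\beta'\Sigma_\epsilon^{-1}\beta)^{-1}=V_{11}+O(1/N).$$
Hence $\delta_{\mathcal A}^2-\delta_{\mathcal B}^2=\mathcal D(C_0\theta_{HJ},C_0)=\mathcal D(\lambda,V_{11})+O(1/N)$.

The function $\mathcal D$ is smooth near $(\lambda,V_{11})$, so the stated expansion follows. The normal limit follows from Assumption 1(ii) and the delta method. ∎
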